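# A Short Proof of the Oracle Property for a Penalized Conditional Likelihood in a Linear Model with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the oracle property stated by Zhao (2020) for the adaptive LASSO in a linear model with missing responses, a shadow variable and a fixed number of covariates. We derive it from one first-order expansion of the score and the optimality conditions. The objective function is never expanded, and no argmin theorem or separate consistency proof is needed. We keep the original moment and tuning assumptions, and make explicit one regularity condition on the covariate model that the original statement leaves unspecified. This condition holds automatically for normal, logistic and Poisson covariate models, and an example shows that it cannot simply be deleted.

## 1. Introduction

When an outcome may be missing because of its own value, it is attractive to select variables without modeling the missingness mechanism. A shadow variable makes this possible (Zhao & Shao, 2015; Miao & Tchetgen Tchetgen, 2016). Zhao (2020) combines such a variable with the pairwise likelihood of Liang & Qin (2000) and the adaptive LASSO of Zou (2006). The main result, Theorem 2 there, is that the estimator selects the correct model and is asymptotically normal on it. That extended abstract contains no proofs. Zhao & Chen (2020) give a journal-length treatment of the procedure; our comparison below is with the established methods of proof, not line by line with that text.

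In the literature, oracle properties are usually reached in one of three ways. Zou (2006), following Knight & Fu (2000), expands the rescaled objective to second order, applies an epi-convergence theorem (Geyer, 1994) to a limit that takes infinite values, and returns to the score to obtain exact zeros. Fan & Li (2001) bound third derivatives and use separate expansions for the rate, the zeros and the limit law. The witness method (Wainwright, 2009) first studies the estimator restricted to the true model and then verifies that it solves the full problem. The restricted estimator can be handled by the convexity lemmas of Hjort & Pollard (1993), after which the verification needs its own control of the score. Zhao et al. (2018) use a comparison of this kind for a related pairwise likelihood. In the present problem, each of these expansions must also accommodate a U-statistic with an estimated offset.

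We linearize the score once, on a ball of radius $N^{-1/4}$, and minimize over that ball. The inner product of the linearization with the estimation error gives the rate and shows that the constraint is inactive. Its inactive coordinates then give the zeros, and its active coordinates give the limit law. The same lines cover the unpenalized estimator. The only limit theorems we import are the law of large numbers and the central limit theorem for a fixed U-statistic kernel.

The individual devices are familiar. Reading zeros from the optimality conditions follows Fan & Li (2001) and Zou (2006). Localization by convexity appears in Hjort & Pollard (1993), Bühlmann & van de Geer (2011) and, recently, Nishiyama (2026). Dominated Taylor remainders are classical for estimating equations (van der Vaart, 1998, Chapter 5). Our contribution is the arrangement that lets one expansion do all the work, together with two further points. First, the required bound on the Hessian follows from Zhao's moment condition on the score, so no moment of the covariates is added. Second, Section 5 examines the regularity needed of the covariate model.

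## 2. Methodology

Let $U\in\mathbb R^p$, with $p$ fixed, and let $Z$ be scalar. The outcome $Y$ is observed when $R=1$, and

$$
Y=\alpha+\beta^\top U+\gamma Z+\epsilon,\qquad \mathrm{pr}(R=1\mid Y,U,Z)=s(Y,U).
$$

Here $\gamma\ne0$, the error $\epsilon\sim N(0,\sigma^2)$ is independent of $(U,Z)$, and $s$ is unknown. The data come from $N$ independent subjects. The target is

$$
\theta^*=(\theta_0^*,\dots,\theta_p^*)^\top=(\gamma/\sigma^2)(1,\beta^\top)^\top .
$$

The law of $Z$ given $U$ follows a parametric model $p(z\mid u;\eta)$ with true value $\eta^*$ and estimator $\widehat\eta$. We write $\tau=(\theta,\eta)$ and $\tau^*=(\theta^*,\eta^*)$. For a pair of subjects, put

$$
d_{ij}=(z_i-z_j)\begin{pmatrix}y_j-y_i\\ u_i-u_j\end{pmatrix},\qquad
W_{ij}(\eta)=\frac{p(z_i\mid u_j;\eta)\,p(z_j\mid u_i;\eta)}{p(z_i\mid u_i;\eta)\,p(z_j\mid u_j;\eta)},
$$

and $a_{ij}(\tau)=\theta^\top d_{ij}+\log W_{ij}(\eta)$. With $\Lambda(t)=e^t/(1+e^t)$, the pairwise loss and its first two derivatives in $\theta$ are

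$$
\phi_{ij}=r_ir_j\log(1+e^{a_{ij}}),\qquad
\psi_{ij}=r_ir_j\Lambda(a_{ij})d_{ij},\qquad
H_{ij}=r_ir_j\Lambda'(a_{ij})d_{ij}d_{ij}^\top .
$$

All three are symmetric in $i$ and $j$. Let $\mathbb P_Nf=\binom N2^{-1}\sum_{i<j}f_{ij}$. The objective and its score are

$$
L(\theta)=\mathbb P_N\phi(\theta,\widehat\eta),\qquad \Psi(\theta)=\mathbb P_N\psi(\theta,\widehat\eta).
$$

The missing data model enters the proof only through the identity

$$
E\psi_{12}(\tau^*)=0, \tag{1}
$$

which holds whenever the expectation exists. It follows from the exchange argument behind the likelihood of Liang & Qin (2000). Let $f$ be the joint density of two subjects on $\{r_1=r_2=1\}$, and let $f^\dagger$ be its value after exchanging $z_1$ and $z_2$. The factors $s(y_i,u_i)$ are unchanged, and the remaining factors give $f^\dagger=e^{a_{12}(\tau^*)}f$. Hence $\Lambda\{a_{12}(\tau^*)\}f=ff^\dagger/(f+f^\dagger)$ is invariant under the exchange. Since $d_{12}$ changes sign, (1) follows.

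## 3. Computation

For weights $\mu_k\in[0,\infty]$, with the convention $\infty\cdot0=0$, consider the convex function

$$
Q(\theta)=L(\theta)+\sum_{k=0}^p\mu_k|\theta_k| .
$$

The unpenalized estimator $\widehat\theta$ minimizes $Q$ with $\mu=0$. The adaptive LASSO estimator $\widehat\theta_\lambda$ minimizes it with

$$
\mu_0=0,\qquad \mu_k=\lambda/|\check\theta_k|\quad(1\le k\le p), \tag{2}
$$

where $\check\theta$ is a pilot estimator. Let $S=\{k:\theta_k^*\ne0\}$, so that $0\in S$.

We use two optimality conditions. First, varying one coordinate at a time shows that a global minimizer $\theta$ satisfies

$$
|\Psi_k(\theta)|\le\mu_k,\quad\text{with equality if }\theta_k\ne0. \tag{3}
$$

Second, suppose that $\mu_S$ is finite and $\theta^*+h$ minimizes $Q$ over a ball centered at $\theta^*$. Then

$$
h^\top\Psi(\theta^*+h)\le\|\mu_S\|\,\|h\|. \tag{4}
$$

Indeed, replacing $h$ by $(1-t)h$, for $0<t<1$, stays in the ball and shrinks the coordinates outside $S$. The penalty therefore rises by at most $t\|\mu_S\|\|h\|$, so $L$ can fall by at most this amount. Divide by $t$ and let $t\downarrow0$.

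## 4. Asymptotic Theory

Norms are Euclidean or operator norms. We work under the following conditions.

**(C1)** The function $\theta\mapsto E\phi_{12}(\theta,\eta^*)$ has the unique minimizer $\theta^*$, and $E\|\psi_{12}(\theta,\eta^*)\|^2<\infty$ for every $\theta$ near $\theta^*$.

**(C2)** The covariate score $\ell_i=\partial_\eta\log p(z_i\mid u_i;\eta^*)$ has mean zero and finite variance, and

$$
\sqrt N(\widehat\eta-\eta^*)=-G^{-1}N^{-1/2}\sum_{i=1}^N\ell_i+o_p(1),\qquad G=E\,\partial_\eta^2\log p(Z\mid U;\eta^*).
$$

**(C3)** On a fixed neighborhood of $\tau^*$, the function $W_{12}(\eta)$ is positive and differentiable, and

$$
\|\psi_{12}(\theta,\eta)-\psi_{12}(\theta,\eta^*)\|\le K\|\tau-\tau^*\|
$$

for some integrable random variable $K$.

Condition (C1) is taken from Theorem 2 of Zhao (2020), and (C2) is the maximum likelihood expansion assumed there. That paper differentiates in $\eta$ and asks that the estimate of $W_{ij}$ be well behaved, without specifying how. Condition (C3) makes this precise.

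Define

$$
A=EH_{12}(\tau^*),\qquad B=E\,\partial_\eta\psi_{12}(\tau^*),
$$

$$
\omega_{ij}=\tfrac12BG^{-1}(\ell_i+\ell_j)-\psi_{ij}(\tau^*),\qquad \Sigma=4E(\omega_{12}\omega_{13}^\top).
$$

Let $A_1$ and $\Sigma_1$ be the $S\times S$ blocks of $A$ and $\Sigma$. Positive definiteness of $A_1$, which Zhao assumes, will follow from (C1).

**Theorem 1.** *Under (C1)–(C3), $\widehat\theta$ exists and is unique with probability tending to one, and*

$$
\sqrt N(\widehat\theta-\theta^*)\xrightarrow{d}N(0,A^{-1}\Sigma A^{-1}).
$$

In particular, $\widehat\theta$ can serve as the pilot in the main theorem.

**Theorem 2.** *Assume (C1)–(C3) and $\check\theta-\theta^*=O_p(N^{-1/2})$. Let $\sqrt N\lambda\to0$ and $N\lambda\to\infty$. With probability tending to one, $\widehat\theta_\lambda$ exists, is unique and satisfies $\{k:\widehat\theta_{\lambda,k}\ne0\}=S$. Moreover,*

$$
\sqrt N(\widehat\theta_{\lambda,S}-\theta_S^*)\xrightarrow{d}N(0,A_1^{-1}\Sigma_1A_1^{-1}).
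$$

We use two classical facts about a fixed symmetric kernel $f$ (Hoeffding, 1948; Serfling, 1980, Chapter 5). If $E\|f_{12}\|<\infty$, then $\mathbb P_Nf\to Ef_{12}$ in probability. If $Ef_{12}=0$ and $E\|f_{12}\|^2<\infty$, then $\sqrt N\,\mathbb P_Nf\xrightarrow{d}N\{0,4E(f_{12}f_{13}^\top)\}$.

**Lemma 1.** *Under (C1), $\sup_{\|\theta-\theta^*\|\le\delta}\|H_{12}(\theta,\eta^*)\|$ is integrable for some $\delta>0$, and $A$ is positive definite.*

*Proof.* Let $F$ be the maximum of $\|\psi_{12}(\theta,\eta^*)\|$ over the finitely many points $\theta\in\theta^*+2\delta\{-1,1\}^{p+1}$. For small $\delta$, (C1) gives $EF^2<\infty$. Suppose $r_1r_2=1$, since otherwise $H_{12}=0$. Put $a=a_{12}(\tau^*)$ and $D=\|d_{12}\|$, and let $\|\theta-\theta^*\|\le\delta$.

If $a+2\delta D\ge0$, the linear predictor is nonnegative at one of these points, so $F\ge D/2$. Since $\Lambda'\le1/4$, we get $\|H_{12}(\theta,\eta^*)\|\le F^2$.

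Otherwise $a_{12}(\theta,\eta^*)<-\delta D$. Since $\Lambda'(t)\le e^t$, we get $\|H_{12}(\theta,\eta^*)\|\le D^2e^{-\delta D}\le\delta^{-2}$. Thus $F^2+\delta^{-2}$ is an integrable bound.

Finally, $v^\top Av=0$ forces $r_1r_2v^\top d_{12}=0$ almost surely. Then $\theta^*+v$ has the same expected loss as $\theta^*$, so $v=0$. ∎

**Lemma 2.** *Under (C1)–(C3), $\xi_N=\sqrt N\,\mathbb P_N\omega\xrightarrow{d}N(0,\Sigma)$. There is a sequence $\varepsilon_N=o_p(1)$ such that, with probability tending to one,*

$$
\big\|\sqrt N\,\Psi(\theta^*+h)-A\sqrt Nh+\xi_N\big\|\le\varepsilon_N(1+\sqrt N\|h\|)\quad\text{for all }\|h\|\le N^{-1/4}. \tag{5}
$$

*Proof.* Let $J_{ij}$ be the derivative of $\psi_{ij}$ in $\tau$ at $\tau^*$, and put

$$
\rho_{ij}(t)=\sup_{0<\|\tau-\tau^*\|\le t}\frac{\|\psi_{ij}(\tau)-\psi_{ij}(\tau^*)-J_{ij}(\tau-\tau^*)\|}{\|\tau-\tau^*\|}.
$$

For small $t$ this is measurable by continuity, and it tends to zero as $t\downarrow0$ by differentiability. Changing $\theta$ first and then $\eta$, Lemma 1 and (C3) give $\|\psi_{12}(\tau)-\psi_{12}(\tau^*)\|\le K'\|\tau-\tau^*\|$ near $\tau^*$, with $EK'<\infty$. Hence $\|J_{12}\|\le K'$, and $\rho_{12}(t)\le2K'$ for small $t$.

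Dominated convergence gives $E\rho_{12}(t)\to0$. By Markov's inequality and the law of large numbers,

$$
e_N:=\mathbb P_N\rho(2N^{-1/4})+\|\mathbb P_NJ-(A,B)\|=o_p(1).
$$

With probability tending to one, $\|\widehat\eta-\eta^*\|\le N^{-1/4}$. On this event, for all $\|h\|\le N^{-1/4}$,

$$
\|\Psi(\theta^*+h)-\mathbb P_N\psi(\tau^*)-Ah-B(\widehat\eta-\eta^*)\|\le e_N(\|h\|+\|\widehat\eta-\eta^*\|).
$$

By (C2), $\sqrt N(\widehat\eta-\eta^*)=O_p(1)$ and $\sqrt N\{\mathbb P_N\psi(\tau^*)+B(\widehat\eta-\eta^*)\}=-\xi_N+o_p(1)$. This proves (5). By (1), (C1) and (C2), the kernel $\omega$ is centered and square integrable, which gives the limit of $\xi_N$. ∎

*Proof of Theorems 1 and 2.* In both theorems $\sqrt N\|\mu_S\|=o_p(1)$; for the weights (2), this holds because $\sqrt N\lambda\to0$ and $\check\theta_k\to\theta_k^*\neq0$ in probability for $k\in S$. All statements below are made on events whose probability tends to one.

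Since $\mathbb P_NH(\tau^*)\to A$, which is positive definite, the vectors $d_{ij}$ from complete pairs span $\mathbb R^{p+1}$. Thus $L$ is strictly convex. Let $\theta^*+h$ be the minimizer of the lower semicontinuous function $Q$ over the ball $\|h\|\le N^{-1/4}$, and put $\Delta=\sqrt Nh$.

Let $\kappa>0$ be the smallest eigenvalue of $A$. Combining (4) with (5) gives

$$
\kappa\|\Delta\|^2\le\Delta^\top A\Delta\le\big\{\|\xi_N\|+\sqrt N\|\mu_S\|+\varepsilon_N(1+\|\Delta\|)\big\}\|\Delta\|.
$$

Therefore $\Delta=O_p(1)$. So $\theta^*+h$ lies in the interior of the ball and, by strict convexity, is the unique global minimizer. Now (5) reads

$$
\sqrt N\,\Psi(\theta^*+h)=A\Delta-\xi_N+o_p(1). \tag{6}
$$

If $\mu=0$, the left side vanishes, which proves Theorem 1.

For Theorem 2, first take $k\notin S$. The right side of (6) is $O_p(1)$, while

$$
\sqrt N\mu_k=N\lambda/|\sqrt N\check\theta_k|\xrightarrow{p}\infty .
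$$

Hence $|\Psi_k(\widehat\theta_\lambda)|<\mu_k$, and (3) forces $\widehat\theta_{\lambda,k}=0$.

Next take $k\in S$. Then $|\widehat\theta_{\lambda,k}|\ge|\theta_k^*|-N^{-1/4}>0$, so the selected set is $S$. By (3), the coordinates in $S$ of the left side of (6) are $o_p(1)$. Since $\Delta$ vanishes outside $S$,

$$
A_1\Delta_S=\xi_{N,S}+o_p(1).
$$

Slutsky's lemma completes the proof. ∎

## 5. Covariate Model

By the mean value inequality, a positive and differentiable $W_{12}$ satisfies (C3) whenever $\partial_\eta\psi_{12}$, the derivative that defines $B$, has an integrable bound near $\tau^*$. This is the usual condition for a Taylor expansion in $\eta$.

For the common covariate models, nothing beyond (C1) is needed. Suppose that $Z$ given $U$ follows a normal linear, logistic or Poisson regression, with canonical parameter $b_0+b^\top u$ and dispersion $\nu$. All normalizing factors cancel in $W_{ij}$, leaving

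$$
\log W_{ij}(\eta)=m(\eta)^\top d_{ij},\qquad m(\eta)=(0,-b^\top/\nu)^\top .
$$

Thus $\psi_{12}(\theta,\eta)=\psi_{12}\{\theta+m(\eta)-m(\eta^*),\eta^*\}$. Since $m$ is smooth, Lemma 1 implies (C3).

For a general model, smoothness in $\eta$ is not enough, as the following example shows.

**Example.** Let $R\equiv1$, let $U$ be uniform on $(0,1)^2$, and let $Z$ be an independent Bernoulli$(1/2)$ variable. Take $\beta=(1,0)^\top$ and $\gamma=\sigma=1$, and obtain the pilot by least squares. Writing $t$ for the first coordinate of $u$, use the model

$$
\operatorname{logit}\mathrm{pr}(Z=1\mid u;\eta)=\eta+g(t,\eta),\qquad g(t,\eta)=e^{-t^4/\eta^2},\quad g(t,0)=0 .
$$

It is infinitely differentiable in $\eta$, and every derivative of $g$ vanishes at $\eta^*=0$. Condition (C1) holds, and $\widehat\eta=\operatorname{logit}\bar z$ satisfies (C2). This is not the maximum likelihood estimator of the model, but the expansion in (C2) is all that the theorem asks of it.

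Let $\Psi^\circ$ be the score with $W_{ij}\equiv1$. Since $g$ decreases in $t$, the offset

$$
\log W_{ij}(\widehat\eta)=-(z_i-z_j)\{g(t_i,\widehat\eta)-g(t_j,\widehat\eta)\}
$$

has the sign of $d_{ij,1}=(z_i-z_j)(t_i-t_j)$. Every pair therefore contributes a nonnegative amount to $\Psi_1-\Psi_1^\circ$.

With probability tending to one, $N^{-2/3}\le|\widehat\eta|\le1/8$, and a fraction of order $N^{-1/3}$ of the pairs satisfy

$$
t_i\le N^{-1/3},\quad t_j\ge1/2,\quad z_i=1,\quad z_j=0,\quad |y_i|,|y_j|\le1 .
$$

For these pairs $g(t_i,\widehat\eta)-g(t_j,\widehat\eta)\ge e^{-1}-e^{-4}$, so each contributes at least a positive constant. Hence, for some $c>0$,

$$
\Psi_1(\theta)-\Psi_1^\circ(\theta)\ge cN^{-1/3}\qquad\text{for all }\|\theta-\theta^*\|\le1 .
$$

If the conclusion of Theorem 2 held, we would have $\widehat\theta_\lambda-\theta^*=O_p(N^{-1/2})$. Lemma 2, applied to the model with $g\equiv0$, would then give $\Psi_1^\circ(\widehat\theta_\lambda)=O_p(N^{-1/2})$. But (3) gives $|\Psi_1(\widehat\theta_\lambda)|\le\mu_1=o_p(N^{-1/2})$, which contradicts the last display. Thus Theorem 2 is false without some condition such as (C3).
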